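# The Price of Making a Fitted Optimal Dynamic Treatment Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a randomized trial in which a treatment rule is fitted by super-learning and its mean outcome is estimated by cross-validated targeted minimum loss-based estimation (CV-TMLE). The asymptotic linearity theorem for this estimator asks only one thing of the fitted rule: that it converge to some fixed rule. We ask what it costs to guarantee this. Suppose convergence is required whenever the blip function has Hölder smoothness $\beta$ and margin exponent $\alpha$ in $p$ covariates. We determine the best polynomial rate that is then possible for the remainder of the oracle inequality, which is otherwise of order $n^{-1/2}$. In the range $\alpha\beta\le1$, where a proper subpopulation can be indifferent to treatment, the best exponent is $\beta(1+\alpha)/(2\beta+p)$ for selection among rules and $2\beta(1+\alpha)/\{\beta(4+2\alpha)+p\}$ for selection among blip functions, both capped at $1/2$. A modification of an arbitrary learner attains these exponents. A learner that does better must, at one fixed data distribution, alternate forever between treating almost everyone and almost no one. Without a margin condition, a convergent learner can adapt to smoothness up to $2\beta$ and no further. We also find the exact exponents for a two time-point trial, where a polynomial price arises even though the second-line optimal rules are unique and the first-line decision uses no covariates.

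## 1 Introduction

Consider $n$ independent subjects in a randomized trial, each contributing covariates, one or more treatment assignments, and an outcome. The optimal rule based on a covariate vector $V$ treats according to the sign of the blip function, which is the conditional treatment effect given $V$. Van der Laan (2013) proposed two super-learners for this rule. One selects among candidate blip functions by squared error, and the other selects among candidate rules by estimated mean outcome (see also Luedtke and van der Laan, 2016b). Both are justified by oracle inequalities.

The same article gives two routes to inference. Inference for the optimal mean outcome requires the regret of the fitted rule to be $o_P(n^{-1/2})$, which is doubtful when $V$ has several components. For that case the article turns to the mean outcome under the fitted rules, averaged over sample splits. The CV-TMLE of this data adaptive parameter is asymptotically linear provided the fitted rule converges to a fixed rule, which need not be optimal (see also Hubbard et al., 2016).

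Since the analyst chooses the learner, it seems that this last condition could simply be built in. The obstacle is the set on which the blip vanishes, which has positive probability at the exceptional laws of Robins (2004). In a parametric model the remedy is to threshold slightly above the noise level (Moodie and Richardson, 2010; Chakraborty et al., 2010). This costs only a slowly growing factor, as in the conflict between model identification and minimax estimation described by Yang (2005). Our question is whether a super-learner can be made to converge equally cheaply.

We show that in general it cannot, and we find the exact polynomial price. Take a Hölder–margin class that contains a law under which some, but not all, subjects are indifferent to treatment. Convergence on this class is compatible with an oracle remainder $n^{-1/2+o(1)}$ if and only if $2\alpha\beta\ge p$. Apart from the boundary case, this is the condition under which the minimax regret rate of Audibert and Tsybakov (2007) is $o(n^{-1/2})$. So for a learner that keeps its oracle inequality, the convergence condition has the same threshold as the regret condition it was meant to replace. When $p\ge3$, no such class meets that threshold. Below the threshold the two super-learners pay different prices, because a candidate blip can be tested for goodness of fit.

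Earlier work on exceptional laws concerns the estimator of the mean outcome. Hirano and Porter (2012) rule out regular estimators. Luedtke and van der Laan (2016a) and Shi et al. (2020) obtain intervals without convergence by repeated refitting, and Fava (2026) corrects cross-fitted intervals under stability and locality conditions. Closest to our question, Whitehouse et al. (2026) restore asymptotic linearity by softmax smoothing, with a temperature tied to an assumed margin exponent and regression rate. To our knowledge, the price of convergence for an oracle inequality has not been determined. A different conflict between uniform and fixed-distribution guarantees is studied by Høgsgaard et al. (2026).

Several of our tools are classical. Quadratic goodness-of-fit statistics and the factor two in smoothness are familiar from adaptive confidence sets (Robins and van der Vaart, 2006; Bull and Nickl, 2013). The information bounds are of Assouad and Ingster type (Ingster and Suslina, 2003). Accumulating perturbations into a single bad distribution follows Devroye (1982) and Antos et al. (2000).

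### 1.1 Organization of article

Section 2 formulates the problem for a single time point. Section 3 shows how to make any learner converge. Section 4 proves the matching lower bounds and draws consequences for adaptive estimation and for the CV-TMLE. Section 5 treats two time points, and Section 6 concludes.

## 2 Formulation of the convergence problem: single time-point treatment

We observe $n$ i.i.d. copies of $O=(V,A,Y)$. The covariate $V$ has the uniform distribution $\mu$ on $[0,1]^p$, the treatment $A\in\{0,1\}$ is an independent fair coin, and $Y\in[0,1]$. Let $\mathcal M$ be the set of all such laws. Integrals and norms refer to $\mu$, and $\ell=\log n$. The blip function, denoted $\bar Q_0$ by van der Laan (2013), is
$$b(v)=E(Y\mid A=1,V=v)-E(Y\mid A=0,V=v)=E(Z\mid V=v),\qquad Z=2(2A-1)Y.$$

A rule is a measurable map $d:[0,1]^p\to[0,1]$, so stochastic rules are included. The rule $d_0=I(b>0)$ is optimal, and the regret of $d$ is
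$$R_b(d)=EY_{d_0}-EY_d=\int|b|\,|d-d_0|.$$
We will use the elementary inequalities
$$|R_b(d)-R_{b'}(d)|\le\|b-b'\|_1,\qquad \int_{b\ne0}|d-d_0|\le\mu(0<|b|\le t)+\frac{R_b(d)}t.\tag{1}$$
The first gives $R_b(I(Q>0))\le\|Q-b\|_2$. The second shows that vanishing regret implies convergence outside the tie set $\{b=0\}$.

A *learner* is a sequence of possibly randomized maps from samples to rules $d_n$. It *converges* at a law if $\|d_n-d\|_1\to0$ in probability for some nonrandom rule $d$.

For $\beta>0$, let $C^\beta$ consist of the functions with $r=\lceil\beta\rceil-1$ continuous derivatives whose derivatives of order $r$ are Hölder with exponent $\beta-r$. For $\alpha\ge0$, let $\mathcal H(\beta,\alpha)$ be the set of laws with $b\in C^\beta$ such that, for some finite $C$,
$$\mu(0<|b|\le t)\le Ct^\alpha\quad\text{for all }t>0.$$
This margin condition permits ties, and it is void when $\alpha=0$.

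A *library* is a sequence of sets $\mathcal L_n$, each containing at most $n$ nonrandom candidates. The candidates are either rules or blip functions with values in $[-1,1]$. The corresponding oracle inequalities with exponent $\gamma$ are
$$\sup_{P\in\mathcal M}P\Big(R_b(d_n)>\min_{d\in\mathcal L_n}R_b(d)+n^{-\gamma}\Big)\to0,\tag{2}$$
and, for some constant $c$,
$$\sup_{P\in\mathcal M}P\Big(R_b(d_n)>\ell^c\min_{Q\in\mathcal L_n}\|Q-b\|_2+n^{-\gamma}\Big)\to0.\tag{3}$$
The two super-learners satisfy these for every $\gamma<1/2$. For (2), maximize the inverse probability weighted mean outcome and apply Hoeffding's inequality. For (3), regress $Z$ on the candidates by least squares. Bernstein's inequality gives $\|\hat Q-b\|_2^2\le2\min_{\mathcal L_n}\|Q-b\|_2^2+O(\ell/n)$ with probability tending to one (cf. van der Laan and Dudoit, 2003), and we take $I(\hat Q>0)$.

We call $\gamma$ *attainable for rules* if, for every library of rules, some learner satisfies (2) and converges at every law in $\mathcal H(\beta,\alpha)$. We define *attainable for blips* in the same way using (3). Our goal is the supremum of the attainable exponents. Put
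$$x_R=2\beta+p,\qquad x_B=\beta\Big(2+\alpha-\frac\theta2\Big)+\frac p2,$$
$$\gamma_R=\min\Big\{\frac12,\frac{\beta(1+\alpha)}{x_R}\Big\},\qquad\gamma_B=\min\Big\{\frac12,\frac{\beta(1+\alpha)}{x_B}\Big\}.\tag{4}$$
For a single time point we set $\theta=0$. Section 5 will use $\theta=\alpha\le1$.

## 3 Making a fitted rule converge: single time-point treatment

Set aside three blocks of $m=\lfloor n/\ell\rfloor$ observations. Let $\hat d$ be any rule and $\hat Q$ any function with values in $[-1,1]$, both fitted on the remaining data. We first build a convergent default rule together with an observable bound on its regret. We then leave the default only if $\hat d$ beats it by more than that bound.

### 3.1 A default rule with an observable regret bound

For $1/h$ an integer, let $\Pi_h$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each cell of the grid of mesh $h$. Let $(e_j)$ be an orthonormal basis of this space. The *empirical projection* from a block is $b'=\sum_j\{m^{-1}\sum_iZ_ie_j(V_i)\}e_j$. Since $Z$ is bounded and $\sum_je_j^2\le Ch^{-p}$,
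$$Eb'=\Pi_hb,\qquad \operatorname{Var}\int b'f\le\frac{C\|f\|_2^2}m,\qquad\operatorname{Var}b'(v)\le\frac{Ch^{-p}}m.\tag{5}$$
Also $\|\Pi_hb-b\|_\infty=O(h^\beta)$ for each $b\in C^\beta$.

Let $g_1$ be the empirical projection from the first block at mesh $h_1\asymp m^{-1/x_R}$, and let $\lambda_1=\ell h_1^\beta$. If $2\alpha\beta\ge p$, set $\hat\lambda=\lambda_1$ and $d^\circ=I(g_1>\lambda_1)$.

If $2\alpha\beta<p$, we try to use $\hat Q$ to lower the threshold. Take $h\asymp m^{-1/x_B}$ and $g=\Pi_h\hat Q$, and let $b',b''$ be the empirical projections at mesh $h$ from the first two blocks. For each $\lambda\le\lambda_1$ of the form $2^j\ell^2h^\beta$, $j\ge0$, define
$$w=\frac1{\max(|g|,\lambda)},\qquad\hat\Delta=\int(g-b')(g-b'')w,\qquad N=\frac{h^{-p/2}\|w\|_2}m.$$
Accept $\lambda$ if $\hat\Delta\le\ell N+\lambda^{1+\alpha}/\ell$. Let $\hat\lambda$ be the smallest accepted value, and set $d^\circ=I(g>\hat\lambda)$. If no value is accepted, again set $\hat\lambda=\lambda_1$ and $d^\circ=I(g_1>\lambda_1)$.

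**Lemma 1** *Let $\theta=0$, or $\theta=\alpha\le1$.*

*(a) We have $\hat\lambda\le\lambda_1$. If $2\alpha\beta<p$, then with probability tending to one uniformly over $\mathcal M$,*
$$\hat\lambda\le C\ell^2\big(h^\beta+\|\hat Q-b\|_2^{2/(2+\alpha)}\big).$$

*(b) Fix a law in $\mathcal H(\beta,\alpha)$ with $\mu(|b|\le t)\le Ct^\theta$ for all $t>0$. Then $\|d^\circ-d_0\|_1\to0$ in probability, and $R_b(d^\circ)\le C\hat\lambda^{1+\alpha}$ with probability tending to one. Here $C$ may depend on the law.*

**Proof:** Suppose first that $2\alpha\beta<p$, and condition on $\hat Q$. Put $e=g-\Pi_hb$ and $\Delta=\int e^2w$. With $u'=b'-\Pi_hb$ and $u''=b''-\Pi_hb$,
$$\hat\Delta-\Delta=-\int ew(u'+u'')+\int u'u''w.$$
By (5), this has mean zero and variance at most $C\Delta/(\lambda m)+CN^2$. Since $x_B\ge\beta(2+\alpha)$, every grid value satisfies $m\lambda^{2+\alpha}\ge\ell^4/C$. Chebyshev's inequality therefore shows that
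$$|\hat\Delta-\Delta|\le\frac\Delta2+\ell N+\frac{\lambda^{1+\alpha}}{2\ell}\tag{6}$$
fails with probability $O(\ell^{-2})$, uniformly over $\mathcal M$. There are $O(\ell)$ grid values, so we may assume that (6) holds for all of them.

For (a), note that $\Delta\le\|\hat Q-b\|_2^2/\lambda$. By (6), every grid value with $\lambda^{2+\alpha}\ge3\ell\|\hat Q-b\|_2^2$ is accepted. The smallest number $2^j\ell^2h^\beta$ with this property is thus either accepted or larger than $\lambda_1$. In both cases it bounds $\hat\lambda$.

For (b), let $\lambda$ be an accepted value. For large $n$ we have $\|\Pi_hb-b\|_\infty\le\lambda/4$. Define
$$F=\{|e|>\max(|b|,\lambda)/4\}.$$
On $F$ we have $\max(|g|,\lambda)\le6|e|$, and hence
$$\int_F\max(|b|,\lambda)\le24\Delta.\tag{7}$$
Outside $F$ we have
$$|g-b|\le\max(|b|,\lambda)/2,\tag{8}$$
and hence $w\le2/\max(|b|,\lambda)$. Summing over dyadic ranges of $|b|$ outside $F$, and using (7) on $F$, gives
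$$\|w\|_2^2\le C\lambda^{\theta-2}+24\Delta/\lambda^3.$$
By the choice of $h$, $h^{-p/2}/m\le C\ell^{-4}\lambda^{2+\alpha-\theta/2}$. Since $\theta\le\alpha$ and $\lambda\le1$,
$$N\le C\ell^{-4}\big(\lambda^{1+\alpha}+\sqrt{\lambda^{1+\alpha}\Delta}\big)\le C\ell^{-4}(\lambda^{1+\alpha}+\Delta).$$
Acceptance and (6) give $\Delta\le4\ell N+3\lambda^{1+\alpha}/\ell$. Therefore $\Delta\le4\lambda^{1+\alpha}/\ell$ for large $n$.

Where (8) holds, $I(g>\lambda)$ can differ from $d_0$ only if $0<b\le2\lambda$. Together with (7), this yields
$$R_b(I(g>\lambda))\le2\lambda\,\mu(0<b\le2\lambda)+24\Delta\le C\lambda^{1+\alpha},$$
$$\|I(g>\lambda)-d_0\|_1\le\mu(0<b\le2\lambda_1)+24\Delta/\lambda\to0.$$

It remains to treat $I(g_1>\lambda_1)$, for any value of $\alpha\beta$. Bernstein's inequality and a union bound over cells give $\|g_1-b\|_\infty=O_P(\sqrt\ell\,h_1^\beta)$. With probability tending to one, (8) then holds everywhere for $(g_1,\lambda_1)$, and the last two displays apply without the terms in $\Delta$. □

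### 3.2 Selection with a handicap

On the third block, estimate $EY_{\hat d}$ and $EY_{d^\circ}$ by inverse probability weighting. Let
$$\kappa=\ell\hat\lambda^{1+\alpha}+2\ell m^{-1/2}.$$
Set $d_n=\hat d$ if its estimate exceeds that of $d^\circ$ by more than $\kappa$. Otherwise set $d_n=d^\circ$.

**Theorem 1** *For any $\hat d$ and $\hat Q$, the rule $d_n$ converges to $d_0$ at every law in $\mathcal H(\beta,\alpha)$. There is a constant $c=c(\alpha,\beta,p)$ such that, with probability tending to one uniformly over $\mathcal M$,*
$$R_b(d_n)\le R_b(\hat d)+\ell^c\min\Big\{n^{-\gamma_R},\ \|\hat Q-b\|_2^{\frac{2+2\alpha}{2+\alpha}}+n^{-\gamma_B}\Big\}.\tag{9}$$

**Proof:** By Chebyshev's inequality, both estimates are within $\ell m^{-1/2}$ of their targets with probability $1-O(\ell^{-2})$. On this event $R_b(d_n)\le R_b(\hat d)+2\kappa$, and Lemma 1(a) gives (9).

At a law in $\mathcal H(\beta,\alpha)$, the estimated advantage of $\hat d$ is at most $R_b(d^\circ)+2\ell m^{-1/2}$ on the same event. By Lemma 1(b), this is less than $\kappa$ with probability tending to one. Then $d_n=d^\circ$, which converges to $d_0$. □

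Take for $\hat d$ and $\hat Q$ the selectors of Section 2, with $\hat Q=0$ for a library of rules. Since $(2+2\alpha)/(2+\alpha)\ge1$, every $\gamma<\gamma_R$ is attainable for rules and every $\gamma<\gamma_B$ is attainable for blips.

## 4 The exact price of convergence: single time-point treatment

For $|b|\le1/2$, let $P_b$ be the law under which $Y$ is binary with conditional mean $1/2+(A-1/2)b(V)$. Its blip is $b$. Its density relative to the law with $b=0$ is $1+(2A-1)(2Y-1)b(V)$. We write TV for total variation distance.

### 4.1 Two information bounds

Fix a bounded, compactly supported function $\phi$, and put $\phi_z(v)=\phi(v/h-z)$ for $z\in\mathbb Z^p$.

**Lemma 2** *Let $b_\xi=b+H\sum_{z\in\Lambda}\xi_z\phi_z$, where the $\xi_z\in[-1,1]$ are independent with variance at most $\nu$, and suppose $|b_\xi|\le1/2$. All these quantities may depend on $n$. Suppose $\zeta=nH^2h^p\to0$.*

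*(a) Changing one coordinate of $\xi$ changes $P_{b_\xi}^n$ by $O(\sqrt\zeta)$ in total variation.*

*(b) If $|\Lambda|\nu^2\zeta^2\to0$, then $\mathrm{TV}(E_\xi P^n_{b_\xi},P^n_{\bar b})\to0$, where $\bar b=E_\xi b_\xi$.*

**Proof:** The Kullback–Leibler divergence between $P_f$ and $P_{f'}$ is at most $\frac43\|f-f'\|_2^2$, so (a) follows from Pinsker's inequality.

For (b), let $\xi'$ be an independent copy of $\xi$, and let a tilde denote centering. The chi-square divergence satisfies
$$1+\chi^2=E\Big(1+\int\frac{(b_\xi-\bar b)(b_{\xi'}-\bar b)}{1-\bar b^2}\Big)^n\le E\exp\Big(\sum_{z,z'}c_{zz'}\tilde\xi_z\tilde\xi'_{z'}\Big).$$
Here $|c_{zz'}|\le C\zeta$, and $c_{zz'}=0$ unless $z'-z$ is one of $q$ offsets, where $q$ depends only on $\phi$. Apply Hölder's inequality over the offsets. For a fixed offset, the terms $X_z=qc_{zz'}\tilde\xi_z\tilde\xi'_{z'}$ are independent, centered, and eventually bounded by one. Thus $Ee^{X_z}\le1+EX_z^2\le\exp(C\nu^2\zeta^2)$. It follows that $1+\chi^2\le\exp(C|\Lambda|\nu^2\zeta^2)$. □

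### 4.2 A law at which the fitted rule alternates

A dyadic histogram rule is a $\{0,1\}$-valued rule that is constant on the cells of some dyadic grid.

**Theorem 2** *Assume $\alpha\beta\le1$ and $2\alpha\beta<p$. Suppose a learner satisfies one of the following:*

*(i) inequality (2) with $\gamma>\gamma_R$, for a library that eventually contains each dyadic histogram rule;*

*(ii) inequality (3) with $\gamma>\gamma_B$, for the library of blips constructed below, which does not depend on the learner.*

*Then for every $\varepsilon>0$ there are a law $P_b\in\mathcal H(\beta,\alpha)$ with $\mu(b=0)\ge1-\varepsilon$ and sample sizes $n_1<n_2<\cdots$ such that, in $L^1(\mu)$ and in $P_b$-probability,*
$$d_{n_k}\to I(b\ge0)\ \text{ along odd }k,\qquad d_{n_k}\to I(b>0)\ \text{ along even }k.$$

The idea is to scatter small bumps of one sign over the tie set. In case (i) the learner cannot locate them. In case (ii) it cannot distinguish them from a uniform effect. Either way, the oracle inequality forces one treatment on nearly the whole tie set. Most of that set remains tied, so the construction can be repeated with the opposite sign.

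**Proof:** Let $x_*=x_R$ in case (i) and $x_*=x_B$ in case (ii), so that $x_*\le2\beta+p$. Choose $x$ with $\beta(1+\alpha)/\gamma<x<x_*$, and put $h=1/\lceil n^{1/x}\rceil$. Then
$$n^{-\gamma}=o(h^{\beta(1+\alpha)}),\qquad nh^{x_*}\to0.\tag{10}$$

*The perturbation.* Let
$$\psi(u)=(1-|u|^2/p)_+^\beta,\qquad\phi(u)=\psi(u)\Big/\sum_{z\in\mathbb Z^p}\psi(u-z).$$
The denominator is bounded away from zero. Thus $\phi\in C^\beta$, $\phi\ge0$, and $\sum_z\phi_z=1$. Since $\alpha\le1/\beta$, the set $\{0<\phi\le t\}$ has Lebesgue measure at most $Ct^\alpha$ for all $t>0$.

Call $b\in C^\beta$ *simple* if $\|b\|_\infty<1/2$, the closures of $\{b>0\}$ and $\{b<0\}$ are disjoint, and $\{b\neq0\}$ has a null boundary. Fix a simple $b$, a sign $\sigma$, and a rational $0<\rho<1/2-\|b\|_\infty$. Write $d^+_b=I(b\ge0)$ and $d^-_b=I(b>0)$.

Let $K$ be the union of those closed cells of a dyadic grid that meet the closure of $\{b\ne0\}$. Choose the grid so fine that no cell meets the closures of both $\{b>0\}$ and $\{b<0\}$, and that $\mu(K\cap\{b=0\})\le\rho$. Let $\Lambda$ index the $\phi_z$ that are not identically zero on the unit cube and whose closed supports miss $K$. Then $|\Lambda|\le Ch^{-p}$. The function $\omega=\sum_{z\in\Lambda}\phi_z$ equals one off $K$, except on a set of measure $o(1)$. Define
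$$H=\rho h^\beta,\qquad\eta=\rho H^\alpha,\qquad f_\xi=\sigma H\sum_{z\in\Lambda}\xi_z\phi_z,$$
where the $\xi_z$ are independent Bernoulli$(\eta)$ variables.

The function $b+f_\xi$ is again simple. With probability at least $1/2$ we have $\sum\xi_z\le2\eta|\Lambda|$, and in that case
$$\|f_\xi\|_\infty\le\rho,\quad\|f_\xi\|_{C^\beta}\le C\rho,\quad\mu(f_\xi\ne0)\le C\rho,\quad\mu(0<|f_\xi|\le t)\le C\eta(t/H)^\alpha=C\rho t^\alpha.\tag{11}$$
The Hölder bound uses the bounded overlap of the supports. The last bound holds because $0<|f_\xi|\le t$ implies $0<H\phi_z\le t$ for some $z$ with $\xi_z=1$. The constants depend only on $\alpha,\beta,p$.

Starting from $b=0$ and repeating this operation produces only countably many triples $(b,\sigma,\rho)$. Enumerate them. In case (ii), let $\mathcal L_n$ consist of the functions $b+\sigma H\eta\omega$, formed at sample size $n$, for the first $n$ triples.

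*The response of the learner.* Fix such a triple and put $u_n=|d_n-I(\sigma=+)|$. We claim that, when $\xi$ is drawn as above and the sample is drawn from $P_{b+f_\xi}$,
$$\int_{b=0}\omega u_n\to0\quad\text{and}\quad R_b(d_n)\to0\quad\text{in probability}.\tag{12}$$
By (10), $\zeta=nH^2h^p\to0$ in both cases.

In case (i), consider the histogram rule that follows the sign of $b$ on the cells of $K$ and equals $I(\sigma=+)$ elsewhere. It is optimal for every $b+f_\xi$, and it belongs to $\mathcal L_n$ for large $n$. So $R_{b+f_\xi}(d_n)\le n^{-\gamma}$ with probability tending to one, and (1) gives the second part of (12).

For the first part, put $U_z=\int\phi_zu_n$ and $G=\sum_{z\in\Lambda}\xi_zU_z$. Then $HG\le R_{b+f_\xi}(d_n)$. Also
$$EG^2\le E\Big(\sum_z\xi_z\int\phi_z\Big)^2\le\eta^2+C\eta h^p=O(\eta^2),$$
because $\alpha\beta<p$. The Cauchy–Schwarz inequality and (10) give $EG\le n^{-\gamma}/H+o(\eta)=o(\eta)$. On the other hand, Lemma 2(a) gives
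$$EG=\eta\sum_zE(U_z\mid\xi_z=1)\ge\eta\sum_z\Big(EU_z-O(\sqrt\zeta)\int\phi_z\Big)\ge\eta\Big(E\int\omega u_n-o(1)\Big).$$
This proves (12) in case (i).

In case (ii), the library contains $\bar b=b+\sigma H\eta\omega$ for large $n$. Under $P_{\bar b}$, with probability tending to one,
$$H\eta\int_{b=0}\omega u_n\le R_{\bar b}(d_n)\le n^{-\gamma}=o(H\eta).$$
Together with (1), this proves (12) under $P_{\bar b}$. Moreover $|\Lambda|\eta^2\zeta^2=O((nh^{x_B})^2)\to0$, so Lemma 2(b) transfers (12) to the mixture.

By (12), (1) and the choice of $K$, we have $\limsup E\|d_n-d_b^\sigma\|_1\le\rho$ under the mixture. Hence, for every sufficiently large $n$, there is a $\xi$ satisfying (11) such that
$$E_{b+f_\xi}\|d_n-d_b^\sigma\|_1\le3\rho.\tag{13}$$

*Iteration.* Start with $b_0=0$ and $n_0=1$, and let $\delta>0$ be small. At step $k$, take $\sigma_k=+$ for odd $k$ and $\sigma_k=-$ for even $k$. Choose a positive rational $\rho_k\le\delta2^{-k}/n_{k-1}$. Then choose $n_k>n_{k-1}$, divisible by $k!$, and a perturbation $f_k$ of $b_{k-1}$ satisfying (11) and (13). Set $b_k=b_{k-1}+f_k$.

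By (11), the series $b=\sum_kf_k$ converges in $C^\beta$. The supports are disjoint, so the margin constants add and $P_b\in\mathcal H(\beta,\alpha)$. Also $\mu(b\neq0)\le C\delta\le\varepsilon$. Finally,
$$\mathrm{TV}(P_b^{n_k},P_{b_k}^{n_k})\le n_k\|b-b_k\|_\infty\le2^{-k},\qquad\mu(b\ne b_{k-1})\le C2^{-k}.$$
Thus (13) gives $E_b\|d_{n_k}-d_b^{\sigma_k}\|_1\to0$. □

### 4.3 The best attainable exponents

**Theorem 3** *If $\alpha\beta\le1$, the suprema of the attainable exponents for rules and for blips are, respectively,*
$$\min\Big\{\frac12,\ \frac{\beta(1+\alpha)}{2\beta+p}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac{2\beta(1+\alpha)}{\beta(4+2\alpha)+p}\Big\}.$$
*Each equals $1/2$ if and only if $2\alpha\beta\ge p$. If $\alpha\beta>1$, every law in $\mathcal H(\beta,\alpha)$ has $\mu(b=0)\in\{0,1\}$, and both suprema equal $1/2$.*

**Proof:** No $\gamma>1/2$ is attainable. Indeed, the regrets of any rule at the constant blips $\pm n^{-1/2}$ sum to $n^{-1/2}$. The two sample laws are contiguous, and a library of size two contains an exact candidate for each. Theorems 1 and 2 now settle the case $\alpha\beta\le1$.

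The remaining case rests on a geometric restriction of the kind noted by Audibert and Tsybakov (2007) and Perchet and Rigollet (2013). Suppose $T=\{b=0\}$ has $0<\mu(T)<1$. At a density point of $T$, the Taylor polynomial of $b$ vanishes. Otherwise its lowest nonzero homogeneous part would make $b$ nonzero on a truncated open cone with vertex at that point. Let $T^*\subset T$ be the closure of the set of density points. Then $\mu(T\setminus T^*)=0$ and $|b(v)|\le C\operatorname{dist}(v,T^*)^\beta$.

Apply the $L^1$ Poincaré inequality on the cube to $(1-\operatorname{dist}(\cdot,T^*)/t)_+$, which tends to $I_{T^*}$ as $t\to0$. For small $t$ and some $c'>0$, we obtain
$$c't\le\mu(0<\operatorname{dist}(\cdot,T^*)<t)\le\mu(0<|b|\le Ct^\beta)\le Ct^{\alpha\beta}.$$
Hence $\alpha\beta\le1$.

If $\alpha\beta>1$, compare three rules by their estimated mean outcomes on the third block: the rule that treats nobody, $I(g_1>0)$, and $\hat d$. Give the first a bonus of $3\ell m^{-1/2}$. This loses $O(\ell m^{-1/2})$ relative to $\hat d$. If $b\equiv0$, the first rule is chosen with probability tending to one. If $\mu(b=0)=0$, the regret tends to zero, and convergence follows from (1). □

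For example, for a Lipschitz blip in ten covariates with $\alpha=1$, the remainder $n^{-1/2}$ becomes $n^{-1/6}$ for rules and $n^{-1/4}$ for blips.

### 4.4 Implications for adaptive estimation and for the CV-TMLE

Without a margin condition, the result for blips can be stated without reference to a library. Say that a learner *adapts to smoothness $s$* if, for each $\gamma<s/(2s+p)$, its regret is at most $n^{-\gamma}$ with probability tending to one, uniformly over each ball of $C^s$. This is the minimax exponent (Yang, 1999).

**Corollary 1** *Some learner converges whenever $b\in C^\beta$ and adapts to every $s\le2\beta$. No learner that converges whenever $b\in C^\beta$ adapts to any $s>2\beta$. A learner that adapts to every $s$ alternates as in Theorem 2 at some law with $b\in C^\infty$.*

**Proof:** For the first claim, apply Theorem 1 with $\alpha=0$ and $\hat d=I(\hat Q>0)$. Take for $\hat Q$ any estimator that attains the $L^2$ rate $n^{-s/(2s+p)}$ up to logarithms for all $s\le2\beta$. Hold-out selection among clipped piecewise polynomial fits is one such estimator. The claim follows because $s/(2s+p)\le2\beta/(4\beta+p)$ exactly when $s\le2\beta$.

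For the second claim, repeat case (ii) of the proof of Theorem 2 with $\alpha=0$, with a $C^\infty$ function $\psi$ that is positive on the same open ball and zero outside it, and with $K=\emptyset$. Disjoint supports are not needed, since there is no margin condition to verify. Now $\omega\equiv1$, so $\bar b$ is a vanishing constant shift of the current $C^\infty$ blip. These shifts lie in one ball of $C^s$. Adaptation therefore supplies the bound $R_{\bar b}(d_n)\le n^{-\gamma}$ for some $\gamma>2\beta/(4\beta+p)$, and this was the only use of the library.

For the third claim, use the same construction with $\beta=k$ and $s=2k+1$ at step $k$. Take $\rho_k$ small enough that also $\|f_k\|_{C^k}\le2^{-k}$. Then $\sum_kf_k\in C^\infty$. □

We now return to inference, for $\{0,1\}$-valued rules. Let $\psi_n^*$ be the $J$-fold CV-TMLE, and let $\psi_{0n}$ be the average of the mean outcomes under the training-sample rules. Theorem 12 of van der Laan (2013) states that if the estimated influence curves are uniformly bounded and converge in $L^2$ to
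$$D^*(d,Q)=2I(A=d(V))\{Y-Q(A,V)\}+Q(d(V),V)-\text{constant},$$
then $\psi_n^*-\psi_{0n}=(P_n-P)D^*(d,Q)+o_P(n^{-1/2})$, where $P_n$ is the empirical distribution.

Suppose the targeted outcome regressions are bounded and have a nonrandom limit $Q$. With the learner of Theorem 1, the expansion then holds with $d=d_0$ throughout $\mathcal H(\beta,\alpha)$, exceptional laws included.

At the law of Theorem 2, take the total sample sizes $Jn_k/(J-1)$, so that each training sample has size $n_k$. The expansion holds with $d=I(b\ge0)$ along odd $k$ and with $d=I(b>0)$ along even $k$. On the tie set these two influence curves have different coefficients of $Y$, even if the limit $Q$ is allowed to differ between the subsequences. Hence the CV-TMLE is not asymptotically linear at this law.

## 5 The exact price of convergence: two time-point treatment

With one time point, the price arose from ties on a continuum of covariate values. With two time points, a single tie between two first-line treatments is enough.

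Let $O=(A(0),V,A(1),Y)$. The variables $A(0),V,A(1)$ are independent, the treatments are fair coins, the intermediate covariate $V$ is uniform on $[0,1]^p$, and $Y\in[0,1]$. There is no baseline covariate. A dynamic treatment is a pair $(a,d)$ of a first-line treatment $a\in\{0,1\}$ and a second-line rule $d$, and its regret is measured against the best pair. Let $b_a$ now denote the second-line blip among subjects with $A(0)=a$.

For $0<\alpha\le1$, let $\mathcal H_2(\beta,\alpha)$ be the set of laws such that, for some $C$,
$$b_a\in C^\beta,\qquad\mu(|b_a|\le t)\le Ct^\alpha\quad\text{for all }t>0,\ a=0,1.$$
This condition excludes second-line ties. A learner converges if both components of the fitted pair converge in probability to nonrandom limits. Attainability is defined as before, with $\mathcal H_2$ in place of $\mathcal H$. A blip candidate is now a pair $(Q_0,Q_1)$, with error $\max_a\|Q_a-b_a\|_2$.

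**Theorem 4** *For all $\beta>0$ and $0<\alpha\le1$, the suprema of the attainable exponents for rules and for blips are, respectively,*
$$\min\Big\{\frac12,\ \frac{\beta(1+\alpha)}{2\beta+p}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac{2\beta(1+\alpha)}{\beta(4+\alpha)+p}\Big\}.$$
*The first equals $1/2$ if and only if $2\alpha\beta\ge p$, and the second if and only if $3\alpha\beta\ge p$.*

**Proof:** These are the exponents (4) with $\theta=\alpha$.

*Attainability.* Apply Section 3.1 with $\theta=\alpha$ to each arm, using the bounded variable $Z=4I(A(0)=a)(2A(1)-1)Y$, whose conditional mean given $V$ is $b_a$. This gives defaults $d_a^\circ$. Let $\hat\lambda$ be the larger of their thresholds and define $\kappa$ as before. On the third block, select among
$$(0,d_0^\circ),\qquad(1,d_1^\circ),\qquad\text{the given fitted pair},$$
after adding bonuses $2\kappa$, $\kappa$ and $0$ to their estimated mean outcomes. With probability tending to one uniformly, this loses at most $3\kappa$ relative to the given pair. So (9) holds.

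Fix a law in $\mathcal H_2(\beta,\alpha)$. If first-line treatment 0 is optimal, Lemma 1(b) shows that the first candidate is selected with probability tending to one. Otherwise the second is, since $\kappa\to0$. In either case the output converges.

For a library of rules, the given pair is the empirical best. For a library of blips, select $\hat Q_a$ by least squares in each arm and take the empirically better of the two pairs $(a,I(\hat Q_a>0))$. The bounds of Section 2 then give attainability below the stated exponents.

*The perturbation.* The laws with $b_0=b_1=\pm n^{-1/2}$ exclude $\gamma>1/2$ as before. So assume that the exponent in question is less than $1/2$ and that $\gamma$ exceeds it. Then $2\alpha\beta<p$, and we can choose $h$ satisfying (10).

Let $Y$ be binary with conditional mean $1/2+(A(1)-1/2)b_{A(0)}(V)$. The best mean outcome in arm $a$ is $(1+\|b_a\|_1)/2$. Lemma 2 applies to perturbations within one arm, by the same proof with covariate $(A(0),V)$.

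Fix a closed cube $S_0\subset(1/2,1)^p$. Choose a smooth positive function $B$ on $\mathbb R^p\setminus\{0\}$ that is constant on $S_0$, is at most $1/10$ on the unit cube, and satisfies $B(v/2)=2^{-p/\alpha}B(v)$. Set $B(0)=0$. Since $p/\alpha>\beta$, we have $B\in C^\beta$. Since $B\asymp|v|^{p/\alpha}$, we have $\mu(B\le t)\le Ct^\alpha$. On $S_j=2^{-j}S_0$ the function $B$ equals a constant $H_j$, and $\mu(S_j)\asymp H_j^\alpha$.

Choose an odd $C^\infty$ function $\phi$ supported inside $(-1/2,1/2)^p$, with $|\phi|\le3$ and $\min\phi<-2$, for which $-1$ is a regular value. Sard's theorem permits this after a slight rescaling. Then, on that cell, the sets $\{|1\pm\phi|\le t\}$ have measure at most $Ct$, and
$$\int|1+\phi|=\int|1-\phi|=1+c_0\quad\text{for some }c_0>0.$$

Suppose the current blips have equal $L^1$ norms and both equal $B$ near the origin. Fix an arm $a$ and a rational $0<\rho\le1/2$. For large $n$, let $j$ be the first index with $H_j\le\rho h^\beta$, and put $H=H_j$. The side of $S_j$ is much larger than $h$, because $\alpha\beta<p$. We can therefore choose $M=\lfloor\rho\mu(S_j)h^{-p}\rfloor$ cells of side $h$ inside $S_j$, centered at points $hz$. Summing over these cells, add
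$$H\sum_z\phi_z\ \text{ to }b_a,\qquad H\sum_z\xi_z\phi_z\ \text{ to }b_{1-a},$$
where the $\xi_z$ are independent uniform signs.

For every $\xi$, both $L^1$ norms increase by the same amount
$$\Gamma=c_0HMh^p\asymp h^{\beta(1+\alpha)},$$
so the first-line treatments remain exactly tied. Each perturbation has $C^\beta$ norm at most $C\rho$. In either arm, the part of the modified cells on which the absolute blip is at most $t$ has measure at most
$$C\rho H^\alpha\min(1,t/H)\le C\rho t^\alpha.$$

Starting from $(B,B)$, only countably many triples (current pair, $a$, $\rho$) arise. We include in $\mathcal L_n$ one candidate, specified below, for each of the first $n$ triples.

*The response of the learner.* We claim that the learner selects arm $a$ with probability tending to one under the mixture over $\xi$.

For blips, the candidate is the pair in which only $b_a$ is perturbed. At the corresponding law, choosing arm $1-a$ incurs regret at least $\Gamma/2$, which eventually exceeds $n^{-\gamma}$. So (3) forces arm $a$. Since $M\zeta^2=O((nh^{x_B})^2)\to0$, Lemma 2(b) transfers this conclusion to the mixture.

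For rules, the candidate is arm $a$ followed by its optimal second-line rule. This pair does not depend on $\xi$ and is optimal for every $\xi$. Let $\mathcal E$ be the event that the learner selects arm $1-a$. Let $r_z$ be the regret of its second-line rule on cell $z$, computed for the blip of arm $1-a$. Since $\sum_zr_z\le C\Gamma$, inequality (2) implies
$$E\Big(I_{\mathcal E}\sum_zr_z\Big)\le n^{-\gamma}+o(\Gamma)=o(\Gamma).$$
On $\{\phi_z<-2\}$, the blips corresponding to $\xi_z=\pm1$ have opposite signs and absolute values at least $H$. For any second-line rule, the two values of $r_z$ therefore sum to at least $c_1Hh^p$, for a constant $c_1>0$. Lemma 2(a) now gives
$$E(I_{\mathcal E}r_z)\ge Hh^p\{c_1P(\mathcal E)/2-O(\sqrt\zeta)\}.$$
Summing over $z$ shows that $P(\mathcal E)\to0$, which proves the claim.

*Iteration.* As in Theorem 2, take $\rho_k\le2^{-k}/n_{k-1}$ and alternate the arm. Choose $n_k$ and $\xi$ so that this arm is selected with probability at least $1-2^{-k}$. The bounds above show that the limiting law belongs to $\mathcal H_2(\beta,\alpha)$. At sample size $n_k$ it is within $O(2^{-k})$ in total variation of the law from step $k$. The fitted first-line treatment therefore alternates at the limiting law, and the learner does not converge. □

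## 6 Concluding remarks

Convergence of the fitted rule can be guaranteed on a Hölder–margin class, but below the thresholds of Theorems 3 and 4 it costs a polynomial factor in the oracle remainder. In that range the best remainder for selection among rules has the same exponent as the regret bound of the default rule, which ignores the library altogether. Selection among blip functions does strictly better. The single time-point lower bounds allow stochastic rules and randomized learners, so they also apply to bagging and to softmax rules with data-driven temperatures.

Our results identify exponents and do not settle logarithmic factors. The construction in Section 3 uses the known distribution of $V$, and an unknown, rough covariate density may raise the price for blips. The lower bounds concern convergence and the asymptotic linearity that rests on it. They do not rule out confidence intervals that dispense with convergence, such as those of Luedtke and van der Laan (2016a). They show that an analyst who wants the full oracle guarantee in these classes cannot obtain a fixed limiting rule by any choice of tie-breaking.
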